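\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\argmin}{argmin}

\title{Necessary and Sufficient Conditions for Stable Existence of Minimizers of Generalized Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Alizadeh and Lara gave an asymptotic condition under which an $e$-quasiconvex function on $\R^n$ has a nonempty and compact set of minimizers, provided that the error $e$ is upper semicontinuous and homogeneous. They left its necessity open. We prove an existence theorem for arbitrary errors in reflexive Banach spaces which strictly contains theirs. For a large class of errors, including all powers of the distance, our condition is necessary and sufficient for existence to be stable, and it gives the exact amount by which the error may be increased. We also settle the necessity question. The literal converse of their theorem is false. However, for continuous homogeneous errors, their condition holds if and only if the solution set stays nonempty and compact under epi-convergent perturbations with the same error. The main tool is an extension theorem for $e$-quasiconvex functions.

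\medskip
\noindent\textbf{Keywords:} Nonconvex optimization; Generalized convexity; Asymptotic functions; Existence and stability of solutions.
\end{abstract}

\section{Introduction}

A proper lower semicontinuous convex function on $\R^n$ has a nonempty and compact set of minimizers exactly when its asymptotic function is positive away from the origin (see \cite{AT}). The same is true for quasiconvex functions if one uses the $q$-asymptotic function $f^\infty_q$ (see \cite[Theorem 4.7]{FFV}). In both cases, an increase of the function observed in a bounded region rules out minimizers far away.

The $e$-quasiconvex functions of Huang and Fang \cite{HF} satisfy the quasiconvexity inequality up to a term $t(1-t)e(x,y)$. They include all Lipschitz functions, for which $e$ is a multiple of $\|x-y\|$, and the weakly quasiconvex functions of Dey and Reich \cite{DR}, for which $e$ is a multiple of $\|x-y\|^2$. Alizadeh and Lara \cite[Theorem 12]{AL} considered a proper, lower semicontinuous and $e$-quasiconvex function $f$ on $\R^n$, with $e$ upper semicontinuous and positively homogeneous of degree one. They proved that $\argmin f$ is nonempty and compact whenever
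\begin{equation}\label{AL}
 f^\infty_q(u)>e(u,0),\quad\forall\ u\neq0 .
\end{equation}
The necessity of \eqref{AL} is stated as open in \cite[Remark 14]{AL}.

Related existence results are known for quasiconvex functions in Banach spaces \cite{IL} and for general nonconvex functions \cite{FHS,HLL}. The criterion in \cite[Theorem 3]{FHS}, for instance, compares the values of $f$ at infinity with $\inf f$ and requires a compactness condition on directions. For convex functions, it is known that conditions for existence and well-posedness can be characterized by stability (see \cite{BL} and \cite[Theorem 4.1 and Lemma 4.2]{LTN}), and we take this point of view from those works. In \cite{LTN}, when the asymptotic condition fails, a small linear perturbation destroys the minimizers. That argument is not available here. Linear perturbations need not preserve $e$-quasiconvexity, and a function violating \eqref{AL} may grow linearly in every direction.

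Our contributions are the following.
\begin{itemize}
\item[$(i)$] We introduce an asymptotic margin $\mu_p(f,e)$ whose positivity gives a nonempty and weakly compact solution set, for any error and in any reflexive Banach space (Theorem \ref{main}$(a)$). This strictly contains \cite[Theorem 12]{AL}. It also extends the characterization in \cite{FFV} from $e=0$ to all errors of sublinear growth (Corollaries \ref{cor:dir} and \ref{cor:sub}).
\item[$(ii)$] For regular errors the condition is optimal. If the error is increased by less than the margin, a bounded piece of the epigraph of $f$ forces the existence of minimizers. If it is increased by more, every such piece belongs to a function which is unbounded from below (Theorem \ref{main}$(b)$).
\item[$(iii)$] We settle the question in \cite[Remark 14]{AL}. Condition \eqref{AL} is not necessary for a nonempty and compact solution set, whichever admissible error is chosen (Example \ref{ex:one}). For continuous homogeneous errors, it is necessary and sufficient for this property to persist under epi-convergence (Theorem \ref{th:epi}). Corollary \ref{cor:usc} covers upper semicontinuous errors.
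\end{itemize}
Sufficiency is elementary once the margin has been identified. Most of the work goes into necessity.

Section \ref{sec:2} fixes the notation and defines the margin. Section \ref{sec:3} contains the extension theorem. We apply it in Section \ref{sec:4} to the existence of solutions, and in Section \ref{sec:5} to the necessity of \eqref{AL}.

\section{Preliminaries and Basic Definitions}\label{sec:2}

Throughout, $X\ne\{0\}$ is a real reflexive Banach space, $B_r$ is the closed ball of radius $r$ centered at $0$, and $p\geq1$ is a real number. We write $d^p(x,y):=\|x-y\|^p$. For $f:X\to\R\cup\{+\infty\}$ we put $S_\lambda(f):=\{x: f(x)\le\lambda\}$ and $f\wedge r:=\min\{f,r\}$. The function $f$ is proper if $\dom f:=\{x:f(x)<+\infty\}$ is nonempty.

We abbreviate lower and upper semicontinuous by lsc and usc, and weakly sequentially lsc by wlsc. On $\R^n$, wlsc and lsc are the same. A function whose sublevel sets are closed and convex is wlsc. By reflexivity and the Eberlein--\v{S}mulian theorem, the minimizers of a wlsc function over $B_r$ form a nonempty and weakly compact set.

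\subsection{Generalized Convexity}

An \emph{error bifunction} is a symmetric map $e:X\times X\to[0,+\infty[$. It is \emph{homogeneous} if $e(\lambda x,\lambda y)=\lambda e(x,y)$ for all $x,y\in X$ and $\lambda\ge0$.

\begin{definition}{\rm(\cite[Definition 3.1]{HF})}
A function $f:X\to\R\cup\{+\infty\}$ is $e$-quasiconvex if
$$f((1-t)y+tx)\le\max\{f(x),f(y)\}+t(1-t)e(x,y),\quad\forall\ x,y\in X,\ \forall\ t\in\,]0,1[.$$
\end{definition}

In \cite{AL}, $e$ may be infinite outside $\dom f\times\dom f$. Those values play no role in the definition and can be replaced by $0$. Moreover, an usc homogeneous error is bounded near $(0,0)$. Hence it is automatically finite, and for some $C\geq0$,
\begin{equation}\label{lin}
 e(x,y)\le C(\|x\|+\|y\|),\quad\forall\ x,y .
\end{equation}

The next notion is needed only for the necessity results.

\begin{definition}
An error bifunction $e$ is regular of order $p$ if:
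\begin{itemize}
\item[{\rm(R1)}] for every $\rho>0$, the ratio $e(x,y)/(1+\|x\|^p)$ is bounded on $X\times B_\rho$;
\item[{\rm(R2)}] $(e(x_k,y_k)-e(x'_k,y'_k))/\|x_k\|^p\to0$ whenever $\|x_k\|\to+\infty$, the sequences $\{x_k-x'_k\}$ and $\{y_k\}$ are bounded, and $\|y_k-y'_k\|\to0$.
\end{itemize}
\end{definition}

Bounded errors and the errors $c\|x-y\|^\alpha$ with $c\geq0$ and $0<\alpha\le p$ are regular of order $p$, and this class is closed under sums. On $\R^n$, every continuous error which is positively homogeneous of degree $p$ is regular of order $p$, because it is uniformly continuous on bounded sets.

\subsection{Asymptotic Analysis}

The $q$-asymptotic function of a proper function $f$ is (see \cite{FFV})
$$f^\infty_q(u):=\sup_{y\in\dom f}\ \sup_{s>0}\frac{f(y+su)-f(y)}{s}.$$
It is positively homogeneous, and it is lsc when $f$ is. We modify this quantity in three ways. Slopes are measured towards a distant point instead of along a direction, they are measured in a bounded region, and the error is subtracted before the supremum is taken.

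\begin{definition}
Let $f$ be proper and let $e$ be an error bifunction. For $r>0$ and $x\in X$, set
\begin{equation}\label{Delta}
 \Delta_r(x):=\sup_{y,t}\left\{\frac{(f\wedge r)((1-t)y+tx)-(f\wedge r)(y)}{t}-e(x,y)\right\},
\end{equation}
where the supremum is over all $y\in B_r$ and $t\in\,]0,1[$ with $(1-t)y+tx\in B_r$. The asymptotic margin of order $p$ is
$$\mu_p(f,e):=\sup_{r>0}\ \liminf_{\|x\|\to+\infty}\frac{\Delta_r(x)}{\|x\|^p}\in[-\infty,+\infty].$$
\end{definition}

Since $\|x-y\|^p/\|x\|^p\to1$ as $\|x\|\to+\infty$, uniformly in $y\in B_r$, we have
\begin{equation}\label{shift}
 \mu_p(f,e+\eps d^p)=\mu_p(f,e)-\eps,\quad\forall\ \eps\ge0 .
\end{equation}

Finally, a sequence $\{g_k\}$ of functions on $\R^n$ \emph{epi-converges} to $f$ (see \cite{RW}) if, for every $y$, we have $\liminf_k g_k(y_k)\ge f(y)$ for all sequences $y_k\to y$, and $g_k(y_k)\to f(y)$ for some sequence $y_k\to y$.

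\section{Extension of Generalized Quasiconvex Functions}\label{sec:3}

In this section we show that, when the margin is not positive, $f$ can be continued from a bounded region to a function which is unbounded from below. We begin with an estimate for convex combinations which does not depend on the number of points.

\begin{lemma}\label{mix}
Let $F:X\to\R$, $\lambda\in\R$, $v_1,\dots,v_\ell\in X$ and $c_1,\dots,c_\ell\ge0$ satisfy
$$F((1-s)w+sv_i)\le\max\{F(w),\lambda\}+sc_i,\quad\forall\ w\in X,\ \forall\ s\in[0,1],\ \forall\ i.$$
If $F(y)\le\lambda$, $b_0>0$ and $b_1,\dots,b_\ell\ge0$, then
$$F\left(\frac{b_0y+b_1v_1+\dots+b_\ell v_\ell}{b_0+b_1+\dots+b_\ell}\right)\le\lambda+\frac1{b_0}\sum_{i=1}^\ell b_ic_i .$$
\end{lemma}

\begin{proof}
Put $w_0:=y$, $s_i:=b_i/(b_0+\dots+b_i)$ and $w_i:=(1-s_i)w_{i-1}+s_iv_i$. Then $w_\ell$ is the point in the statement. Since $s_i\le b_i/b_0$, we have
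$$\max\{F(w_i),\lambda\}\le\max\{F(w_{i-1}),\lambda\}+b_ic_i/b_0 .$$
Adding these inequalities gives the result.
\end{proof}

The idea of the construction is to make $f$ constant outside a ball and then insert deeper and deeper wells around distant points $P_k$. Round wells do not work in general. Indeed, $f$ is only lsc, so a bound on its slopes towards $P_k$ says nothing about its slopes towards arbitrary points close to $P_k$. We therefore shape each well using the sublevel sets of $f$.

\begin{theorem}\label{ext}
Let $e$ be regular of order $p$, let $f$ be proper, wlsc and $e$-quasiconvex, and let $Z\subseteq X\setminus\{0\}$ be an unbounded set such that
\begin{equation}\label{hypZ}
 \liminf_{P\in Z,\ \|P\|\to+\infty}\frac{\Delta_\rho(P)}{\|P\|^p}\le0,\quad\forall\ \rho>0 .
\end{equation}
Let $r>0$ and $\eps\in\,]0,1[$. Denote by $N$ the set of all pairs $(x,y)$ and $(y,x)$ such that $\|x-P\|+\|y\|\le\eps\|P\|$ for some $P\in Z$. Put $\widehat e:=e+\eps d^p$ on $N$ and $\widehat e:=e$ elsewhere. Then there exists a wlsc and $\widehat e$-quasiconvex function $g:X\to\,]-\infty,r]$ such that
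$$g=f\wedge r\ \text{ on }B_r\qquad\text{and}\qquad\inf_Xg=-\infty .$$
\end{theorem}

\begin{proof}
\emph{Step 1 (Truncation).} Let $\delta:=\eps/16$. Since $f$ is bounded from below on $B_r$, there is $m<0$ with $m+\delta r\le f$ on $B_r$. Put $\rho:=(r-m)/\delta>r$ and
$$F(x):=\min\big\{\max\{f(x),\,m+\delta\|x\|\},\,r\big\}.$$
Taking the maximum with a convex function and the minimum with a constant both preserve $e$-quasiconvexity. Thus $F$ is wlsc and $e$-quasiconvex. Moreover, $m\le F\le r$, $F=f\wedge r$ on $B_r$, and $F(x)=r$ for $\|x\|\ge\rho$. By (R1), there is $L>0$ such that $e\le L$ on $B_\rho\times B_\rho$ and
\begin{equation}\label{L}
 e(x,y)+\delta\|x\|^p\le L\|x\|^p\quad\text{whenever }\|x\|\ge1,\ y\in B_\rho .
\end{equation}

By \eqref{hypZ}, the set
$$Z_0:=\{P\in Z:\ \|P\|>\max\{\rho,1\},\ \Delta_\rho(P)\le\delta\|P\|^p\}$$
is unbounded. We claim that, for all $P\in Z_0$, $y\in X$ and $s\in[0,1]$,
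\begin{equation}\label{slope}
 F((1-s)y+sP)\le F(y)+s\big(e(P,y)+\delta\|P\|^p\big).
\end{equation}
We may suppose that $s>0$ and $F(y)<r$. Then $\|y\|<\rho$ and $F(y)=\max\{f(y),m+\delta\|y\|\}$. Let $z:=(1-s)y+sP$. If $z\in B_\rho$, then $s<1$ and
\begin{align*}
 (f\wedge\rho)(z)&\le f(y)+s\big(e(P,y)+\delta\|P\|^p\big),\\
 m+\delta\|z\|&\le m+\delta\|y\|+s\delta\|P\|^p .
\end{align*}
Since $F(z)$ does not exceed the larger of the two left-hand sides, \eqref{slope} follows. If $z\notin B_\rho$, take $s'\in\,]0,s[$ such that $z':=(1-s')y+s'P$ has norm $\rho$. Then $F(z)=r=F(z')$, and the previous case applied to $s'$ gives \eqref{slope}.

\medskip
\emph{Step 2 (The centers).} Fix $\eta\in\,]0,\eps]$ with $(1+\eta)^p\le2$ and $(1-\eta)^p\ge1/2$; in particular, $\eta\le1/2$. Put $P_0:=0$ and $D_k:=\rho+k/\delta$ for $k\ge0$. We choose $P_1,P_2,\dots\in Z_0$ inductively so that, with $\beta_k:=\|P_k\|^p$ and $U_k:=P_k+B_{D_k}$,
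\begin{gather}
 \|P_{k-1}\|+2D_k\le\eta\|P_k\|,\qquad 2^{p+1}LD_k\le\delta\beta_k,\label{C1}\\
 e(P_k,y')\le e(x,y)+\delta\beta_k\ \text{ if }x\in U_k,\ y\in B_\rho,\ \|y'-y\|\le\frac{6\rho D_k}{\beta_k}.\label{C2}
\end{gather}
This is possible because, for fixed $k$, these conditions hold for every $P_k$ of sufficiently large norm. For \eqref{C2}, a sequence of counterexamples with norms tending to $+\infty$ would contradict (R2).

If $0\le j<k$, $x\in U_k$ and $y\in U_j$, then $\|x-P_k\|+\|y\|\le\eta\|P_k\|$ by \eqref{C1}. Consequently,
\begin{equation}\label{far}
 (x,y)\in N,\qquad\beta_k\le2\|x-y\|^p,\qquad1\le\beta_k/2\le\|x\|^p\le2\beta_k .
\end{equation}
In particular, the balls $U_0=B_\rho,U_1,U_2,\dots$ are pairwise disjoint, and a bounded set meets only finitely many of them.

For $\lambda<r$, let $V_\lambda:=S_\lambda(F)\cup\{P_j:j\ge1\}$, and note that $S_\lambda(F)\subseteq B_\rho$. Let $k\ge1$ and $v\in V_\lambda\setminus\{P_k\}$. By \eqref{C1}, one of the numbers $\|v\|$, $\|P_k\|$ is at most half of the other, so
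\begin{equation}\label{sep}
 \max\{1,\|v\|\}\le2\|v-P_k\| .
\end{equation}
For such $v$, and for all $w\in X$ and $s\in[0,1]$, we have
\begin{equation}\label{step}
 F((1-s)w+sv)\le\max\{F(w),\lambda\}+s\,2^pL\|v-P_k\|^p .
\end{equation}
This is clear if $F(w)=r$. Otherwise $w\in B_\rho$, and we combine \eqref{sep} with the $e$-quasiconvexity of $F$ when $v\in S_\lambda(F)$, and with \eqref{L} and \eqref{slope} when $v=P_j$.

\medskip
\emph{Step 3 (The wells).} For $k\ge1$ and $\lambda<r$, let $C_k(\lambda)$ be the set of all finite convex combinations $\sum_ia_iv_i$ such that
\begin{equation}\label{Ck}
 v_i\in V_\lambda\ \text{ for all }i,\qquad m-k+\delta\sum_ia_i\|v_i-P_k\|^p\le\lambda .
\end{equation}
These sets are convex and increase with $\lambda$. They are empty for $\lambda<m-k$, and $P_k\in C_k(m-k)$. Since $D_k\geq1$, every combination satisfying \eqref{Ck} obeys
\begin{equation}\label{cost}
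\begin{gathered}
 \sum_ia_i\|v_i-P_k\|^p\le D_k,\\
 \sum_ia_i\|v_i-P_k\|\le\Big(\sum_ia_i\|v_i-P_k\|^p\Big)^{1/p}\le D_k .
\end{gathered}
\end{equation}
Hence $C_k(\lambda)\subseteq U_k$. We pass from these nested convex sets to a quasiconvex function in the classical way:
$$h_k(x):=\inf\big(\{r\}\cup\{\lambda<r:\ x\in\cl C_k(\lambda)\}\big).$$
For $\lambda<r$, the set $S_\lambda(h_k)=\bigcap_{\lambda<\lambda'<r}\cl C_k(\lambda')$ is closed and convex. Thus $h_k$ is quasiconvex and wlsc. Also, $m-k\le h_k\le r$, $h_k(P_k)=m-k$, and $h_k=r$ outside $U_k$.

Put $h_0:=F$, $C_0(\lambda):=S_\lambda(F)$ and
$$g:=\min_{k\ge0}h_k .$$
Then $g=h_k$ on $U_k$, and $g=r$ outside $\bigcup_kU_k$. On each bounded set, $g$ is the minimum of finitely many wlsc functions, so $g$ is wlsc. Clearly $g=f\wedge r$ on $B_r$ and $g(P_k)\to-\infty$.

\medskip
\emph{Step 4 (Segments joining two balls).} It remains to prove that $g$ is $\widehat e$-quasiconvex. Let $z:=(1-t)y+tx$ with $t\in\,]0,1[$. We may suppose that $\max\{g(x),g(y)\}<r$, so that $x\in U_k$ and $y\in U_j$ for some $j,k\geq0$. If $j=k$, the required inequality follows from the one for $h_k$. By symmetry, let $j<k$. Fix $\lambda$ with $\max\{g(x),g(y)\}<\lambda<r$. Then $x\in\cl C_k(\lambda)$ and $y\in\cl C_j(\lambda)$. By \eqref{far}, $(x,y)\in N$ and $8\delta\beta_k\le\eps\|x-y\|^p$. Since $\lambda$ is arbitrary, it is enough to show that
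\begin{equation}\label{goal}
 g(z)\le\lambda+t(1-t)\big(e(x,y)+8\delta\beta_k\big).
\end{equation}

Write a point of $C_j(\lambda)$ as $\sum_ia_iv_i$ according to the definition of that set, using a single term if $j=0$. Minkowski's inequality, \eqref{cost} and \eqref{C1} give
$$\sum_ia_i\|v_i-P_k\|^p\le\big(D_j+\|P_j\|+\|P_k\|\big)^p\le2\beta_k .$$
Let $\lambda':=\lambda+2\delta(1-t)\beta_k$. If $\lambda'<r$, it follows that $(1-t)C_j(\lambda)+tC_k(\lambda)\subseteq C_k(\lambda')$, and so $z\in\cl C_k(\lambda')$. If $\lambda'\ge r$, we use $g\le r$. In both cases,
$$g(z)\le\lambda+2\delta(1-t)\beta_k ,$$
which implies \eqref{goal} for $t\ge1/2$.

If $j\ge1$, we can exchange the roles of the two wells, because the combinations defining $C_k(\lambda)$ satisfy
$$\sum_ia_i\|v_i-P_j\|^p\le\big(D_k+\|P_k\|+\|P_j\|\big)^p\le2\beta_k.$$
This gives $g(z)\le\lambda+2\delta t\beta_k$, which implies \eqref{goal} for $t\le1/2$.

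\medskip
\emph{Step 5 (Segments leaving the central ball).} The remaining case is $j=0$ and $t<1/2$. Here $y\in B_\rho$ and $m\le F(y)\le\lambda$. If $t\beta_k\ge\rho$, then $g(z)\le r=m+\delta\rho\le\lambda+t\delta\beta_k$, and \eqref{goal} holds. So assume that $t\beta_k<\rho$.

Take $x'=\sum_ia_iv_i\in C_k(\lambda)$ as in \eqref{Ck}. Let $I:=\{i:v_i\ne P_k\}$, $a:=\sum_{i\notin I}a_i$ and
$$y':=\frac{(1-t)y+t\sum_{i\in I}a_iv_i}{1-ta}.$$
Then $(1-t)y+tx'=(1-ta)y'+taP_k$. We apply Lemma \ref{mix} with $b_0=1-t$, $b_i=ta_i$ and the constants from \eqref{step}. Together with \eqref{cost} and \eqref{C1}, this yields
$$F(y')\le\lambda+\frac t{1-t}\,2^pLD_k\le\lambda+t\delta\beta_k .$$
Furthermore, by \eqref{sep} and \eqref{cost},
$$\|y'-y\|\le2t\sum_{i\in I}a_i(\|v_i\|+\rho)\le2t(2D_k+\rho)\le\frac{6\rho D_k}{\beta_k}.$$
Hence \eqref{slope} and \eqref{C2} give
$$F((1-t)y+tx')\le F(y')+t\big(e(P_k,y')+\delta\beta_k\big)\le\lambda+t\big(e(x,y)+3\delta\beta_k\big).$$
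The right-hand side does not depend on $x'$. Letting $x'\to x$ and using that $F$ is lsc, we obtain the same bound for $F(z)$. Finally, \eqref{L}, \eqref{far} and \eqref{C1} imply
$$t\,e(x,y)\le2Lt\beta_k\le2L\rho\le\delta\beta_k,$$
so that $e(x,y)\le(1-t)e(x,y)+\delta\beta_k$. Therefore,
$$g(z)\le F(z)\le\lambda+t(1-t)e(x,y)+4t\delta\beta_k .$$
Since $1-t>1/2$, this proves \eqref{goal}.
\end{proof}

\section{Existence and Compactness of Minimizers}\label{sec:4}

Given $r>0$ and an error bifunction $e'$, let $\mathcal Q_r(f,e')$ be the set of all proper, wlsc and $e'$-quasiconvex functions $g$ with $g\wedge r=f\wedge r$ on $B_r$. These functions agree with $f$ in the ball $B_r$ below the level $r$. If $f$ is proper, wlsc and $e$-quasiconvex and $e'\ge e$, then $f\in\mathcal Q_r(f,e')$.

We can now state the main result.

\begin{theorem}\label{main}
Let $e$ be an error bifunction and let $f:X\to\R\cup\{+\infty\}$ be proper, wlsc and $e$-quasiconvex.
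\begin{itemize}
\item[$(a)$] If $\mu_p(f,e)>0$, then $\argmin_Xf$ is nonempty and weakly compact. More generally, if $0\le\eps<\mu_p(f,e)$, then there exist $r,R>0$ such that $\argmin_Xg$ is a nonempty and weakly compact subset of $B_R$ for every $g\in\mathcal Q_r(f,e+\eps d^p)$.
\item[$(b)$] If $e$ is regular of order $p$ and $\eps>\max\{\mu_p(f,e),0\}$, then for every $r>0$ there exists $g\in\mathcal Q_r(f,e+\eps d^p)$ with $\inf_Xg=-\infty$.
\end{itemize}
Consequently, when $e$ is regular of order $p$, we have $\mu_p(f,e)>0$ if and only if there exist $r,\eps>0$ such that every $g\in\mathcal Q_r(f,e+\eps d^p)$ has a nonempty and weakly compact set of minimizers.
\end{theorem}

\begin{proof}
$(a)$: Let $e':=e+\eps d^p$. By \eqref{shift}, $\mu_p(f,e')>0$. Hence there are $R>r>0$ such that the supremum \eqref{Delta}, formed with $e'$, is positive for $\|x\|\ge R$. Take $g\in\mathcal Q_r(f,e')$ and $x$ with $\|x\|\ge R$. There are $y\in B_r$ and $t\in\,]0,1[$ such that $z:=(1-t)y+tx\in B_r$ and
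$$(g\wedge r)(z)>(g\wedge r)(y)+t\,e'(x,y).$$
This forces $g(y)<r$, so $g(z)>g(y)+t(1-t)e'(x,y)$. Since $g$ is $e'$-quasiconvex, we must have $g(x)>g(y)$. We have reached the classical coercivity condition that each point outside $B_R$ is strictly worse than some point of $B_R$. Therefore $\argmin_Xg=\argmin_{B_R}g$, and this set is nonempty and weakly compact.

$(b)$: Let $\nu:=\max\{\mu_p(f,e),0\}<\eps$ and $e':=e+\nu d^p$. Then $e'$ is regular of order $p$, $f$ is $e'$-quasiconvex, and $\mu_p(f,e')\le0$ by \eqref{shift}. Thus \eqref{hypZ} holds for $(f,e')$ with $Z=X\setminus\{0\}$. The function $g$ is given by Theorem \ref{ext}, applied with $\min\{\eps-\nu,1/2\}$ in place of $\eps$.
\end{proof}

In finite dimensions, positivity of the margin can be tested one direction at a time. For this purpose, define
$$e^\infty(u,y):=\limsup_{s\to+\infty,\ v\to u}\frac{e(sv,y)}{s}\in[0,+\infty].$$
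The passage to the limit in the next proof is the one used for \cite[Theorem 12]{AL}.

\begin{corollary}\label{cor:dir}
Let $e$ be any error bifunction on $\R^n$ and let $f$ be proper, lsc and $e$-quasiconvex. Suppose that for every unit vector $u$ there exist $y\in\dom f$ and $s>0$ such that
\begin{equation}\label{dir}
 \frac{f(y+su)-f(y)}s>e^\infty(u,y).
\end{equation}
Then $\mu_1(f,e)>0$, and $\argmin_{\R^n}f$ is nonempty and compact.
\end{corollary}

\begin{proof}
Suppose that $\mu_1(f,e)\le0$. For each $k\in\mathbb N$ there is $x_k$ with $\|x_k\|\ge k$ and $\Delta_k(x_k)\le\|x_k\|/k$. Along a subsequence, $x_k/\|x_k\|\to u$. Given $y\in\dom f$ and $s>0$, put $t_k:=s/\|x_k\|$ and $z_k:=(1-t_k)y+t_kx_k$. Then $z_k\to y+su$ and, for large $k$,
$$\min\{f(z_k),k\}\le f(y)+s\left(\frac{e(x_k,y)}{\|x_k\|}+\frac1k\right).$$
Since $f$ is lsc, $f(y+su)\le f(y)+s\,e^\infty(u,y)$. As $y$ and $s$ are arbitrary, this contradicts \eqref{dir}. The last assertion follows from Theorem \ref{main}$(a)$.
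\end{proof}

If $e$ is usc and homogeneous, then $e(sv,y)/s=e(v,y/s)$, so $e^\infty(u,y)\le e(u,0)$. Hence \eqref{AL} implies the hypothesis of Corollary \ref{cor:dir}, and we recover \cite[Theorem 12]{AL}. For errors of sublinear growth, such as bounded errors or $c\|x-y\|^\alpha$ with $0<\alpha<1$, the characterization in \cite[Theorem 4.7]{FFV} remains true without change.

\begin{corollary}\label{cor:sub}
Let $f$ be proper, lsc and $e$-quasiconvex on $\R^n$. Suppose that $e(x,y)/\|x\|\to0$ as $\|x\|\to+\infty$, for each $y\in\dom f$. Then $\argmin_{\R^n}f$ is nonempty and compact if and only if $f^\infty_q(u)>0$ for all $u\ne0$.
\end{corollary}

\begin{proof}
Since $e^\infty(u,y)=0$ for $u\neq0$ and $y\in\dom f$, sufficiency follows from Corollary \ref{cor:dir}. Conversely, if $f^\infty_q(u)\le0$ for some $u\ne0$ and $\overline x$ is a minimizer, then $\overline x+su$ is a minimizer for every $s>0$.
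\end{proof}

The next example shows that the improvement over \cite[Theorem 12]{AL} is strict. It also disproves the literal converse of that theorem.

\begin{example}\label{ex:one}
Let $f(x)=\min\{\,\big||x|-1\big|,\,1\}$ on $\R$. Then $\argmin_\R f=\{-1,1\}$ and $f^\infty_q(u)=|u|$. Since $f$ is $1$-Lipschitz and $\min\{t,1-t\}\le2t(1-t)$, it is $e$-quasiconvex for $e(x,y)=2|x-y|$. Moreover, $f\le1$, and $\max\{f(x),f(y)\}<1$ implies $|x-y|<4$. Thus $f$ is also $e$-quasiconvex for $e\equiv8$, and Corollary \ref{cor:sub} applies.

Now let $e$ be any usc homogeneous error for which $f$ is $e$-quasiconvex. For $0<s<1$, take $x=1$, $y=-s$ and $t=s/(1+s)$, so that $(1-t)y+tx=0$. Then
$$1=f(0)\le1-s+\frac s{(1+s)^2}\,e(1,-s),$$
that is, $e(1,-s)\ge(1+s)^2$. Upper semicontinuity gives $e(1,0)\ge1=f^\infty_q(1)$. Hence \eqref{AL} fails for every error allowed in \cite[Theorem 12]{AL}.
\end{example}

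For errors of higher order, and in infinite dimensions, the margin carries information that $f^\infty_q$ does not.

\begin{example}
\begin{itemize}
\item[$(i)$] On the Euclidean plane, let $f(x)=x_1^2/(1-|x_2|)$ if $|x_2|<1$, $f(0,\pm1)=0$, and $f=+\infty$ elsewhere. This function is lsc, convex and nonnegative, so for $e=0$ we have $\Delta_r(x)\le f(x)$. Take $y=(0,1)$ if $x_2\ge0$, and $y=(0,-1)$ otherwise. Then $f((1-t)y+tx)=tf(x)$, so $\Delta_r(x)=f(x)$ for $r>1$. Since $f(x)\ge\|x\|^2-1$ and $f(x_1,0)=x_1^2$, we get $\mu_2(f,0)=1$.

By Theorem \ref{main}, a bounded piece of the epigraph of $f$ guarantees minimizers for weakly quasiconvex functions with error $\eps\|x-y\|^2$ when $\eps<1$, and no bounded piece does so when $\eps>1$. For $cf$ with $c>0$ the threshold is $c$, although $(cf)^\infty_q(u)=+\infty$ for all $c>0$ and $u\ne0$.

\item[$(ii)$] On $\ell^2$, the convex function $f(x)=\sum_k2^{-k}(x_k-1)^2$ satisfies $f^\infty_q(u)=+\infty$ for all $u\ne0$, but it does not attain its infimum $0$. This standard example shows that \eqref{AL} is not sufficient in infinite dimensions.

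\item[$(iii)$] On $\ell^2$, the function $f(x)=\sup_k\min\{\sqrt{|x_k|},1/k\}$ is quasiconvex and wlsc. For $x\ne0$ we have $f(tx)/t\to+\infty$ as $t\downarrow0$, so $\mu_p(f,e)=+\infty$ for every $e$. Thus Theorem \ref{main}$(a)$ applies, although $S_\lambda(f)$ contains a line for every $\lambda>\inf f$.
\end{itemize}
\end{example}

\begin{remark}
A closed convex constraint set $\Omega$ meeting $\dom f$ is handled by applying our results to $f+\iota_\Omega$, where $\iota_\Omega$ is the indicator function. This sum is again wlsc and $e$-quasiconvex. The point $y$ in \eqref{dir} must then belong to $\Omega$. This restriction is missing from \cite[Proposition 15]{AL}, and it is needed: for $f(x)=\min\{|x|,1\}$, $e=0$ and $\Omega=[1,+\infty[$, the function $f$ satisfies \eqref{AL}, but $\argmin_\Omega f=\Omega$.
\end{remark}

\section{Necessity of the Asymptotic Condition}\label{sec:5}

We return to the setting of \cite{AL}, so $X=\R^n$ and $p=1$. Our aim is to identify the property characterized by \eqref{AL}, this time without enlarging the error. We first relate the failure of \eqref{AL} to the hypothesis of Theorem \ref{ext}.

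\begin{lemma}\label{cone}
Let $e$ be continuous and homogeneous, and let $f$ be proper, lsc and $e$-quasiconvex. If $\|u\|=1$ and $f^\infty_q(u)\le e(u,0)$, then \eqref{hypZ} holds for each of the cones
$$Z_\gamma:=\left\{P\ne0:\ \left\|\frac P{\|P\|}-u\right\|\le\gamma\right\},\qquad\gamma>0 .$$
\end{lemma}

\begin{proof}
Fix $\rho>0$ and let $w$ minimize $f\wedge\rho$ over $B_\rho$. The point $x:=w+su$ belongs to $Z_\gamma$ for large $s$. Let $y\in B_\rho$ and $t\in\,]0,1[$. If $f(y)\ge\rho$, the corresponding term in $\Delta_\rho(x)$ is nonpositive. Otherwise $f(w)\le f(y)$, so $y':=(1-t)y+tw$ satisfies $f(y')\le f(y)+t\,e(w,y)$. Since $f^\infty_q(u)\le e(u,0)$,
$$f((1-t)y+tx)=f(y'+tsu)\le f(y)+t\,e(w,y)+ts\,e(u,0).$$
By homogeneity,
$$\frac{\Delta_\rho(w+su)}s\le\sup_{y\in B_\rho}\left|\frac{e(w,y)}s+e(u,0)-e\Big(u+\frac ws,\frac ys\Big)\right| .$$
As $s\to+\infty$, the right-hand side tends to $0$ and $\|w+su\|/s\to1$.
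\end{proof}

\begin{corollary}\label{formula}
Let $e$ be continuous and homogeneous, and let $f$ be proper, lsc and $e$-quasiconvex. Then
$$\max\{0,\mu_1(f,e)\}=\max\Big\{0,\ \min_{\|u\|=1}\big(f^\infty_q(u)-e(u,0)\big)\Big\}.$$
\end{corollary}

\begin{proof}
The minimum is attained because $f^\infty_q$ is lsc. By Corollary \ref{cor:dir} and Lemma \ref{cone}, it is positive if and only if $\mu_1(f,e)>0$. Apply this equivalence to $e+\eps d^1$ for every $\eps\ge0$, and use \eqref{shift}.
\end{proof}

Thus the gap in \eqref{AL} is precisely the threshold in Theorem \ref{main}. We now prove the converse announced in the introduction.

\begin{theorem}\label{th:epi}
Let $e$ be a continuous and homogeneous error bifunction on $\R^n$. Let $\mathcal F_e$ be the class of all proper, lsc and $e$-quasiconvex functions, and let $f\in\mathcal F_e$. The following assertions are equivalent:
\begin{itemize}
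\item[$(a)$] $f^\infty_q(u)>e(u,0)$ for all $u\ne0$.
\item[$(b)$] For every sequence $\{g_k\}\subseteq\mathcal F_e$ epi-converging to $f$, there exist $\lambda>\inf f$ and $R>0$ such that $\emptyset\ne S_\lambda(g_k)\subseteq B_R$ for all large $k$.
\item[$(c)$] For every sequence $\{g_k\}\subseteq\mathcal F_e$ epi-converging to $f$, the set $\argmin_{\R^n}g_k$ is nonempty and compact for all large $k$.
\end{itemize}
In this case, every such sequence satisfies $\min g_k\to\min f$, and all cluster points of minimizers of $g_k$ are minimizers of $f$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$: By Corollary \ref{cor:dir}, $f$ attains its infimum $\alpha\in\R$. Epi-convergence at a minimizer gives
\begin{equation}\label{limsup}
 \limsup_k\,(\inf g_k)\le\alpha ,
\end{equation}
so for each $\lambda>\alpha$ the set $S_\lambda(g_k)$ is eventually nonempty. Suppose that $(b)$ fails. After passing to a subsequence, there are points $x_k$ with $\|x_k\|\to+\infty$, $x_k/\|x_k\|\to u$ and $\limsup_kg_k(x_k)\le\alpha$. Let $y\in\dom f$ and $s>0$. Choose $y_k\to y$ with $g_k(y_k)\to f(y)$, and put $t_k:=s/\|x_k\|$. For large $k$,
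$$g_k((1-t_k)y_k+t_kx_k)\le\max\{g_k(x_k),g_k(y_k)\}+s\,e\Big(\frac{x_k}{\|x_k\|},\frac{y_k}{\|x_k\|}\Big).$$
Since $f(y)\ge\alpha$, we obtain $f(y+su)\le f(y)+s\,e(u,0)$ in the limit. Hence $f^\infty_q(u)\le e(u,0)$, contradicting $(a)$.

$(b)\Rightarrow(c)$: This holds because each $g_k$ is lsc.

$(c)\Rightarrow(a)$: Suppose that $f^\infty_q(u)\le c:=e(u,0)$ for some unit vector $u$. If $c=0$, then $\argmin_{\R^n}f$ is empty or contains a ray, and the constant sequence $g_k=f$ violates $(c)$.

Let $c>0$. By continuity of $e$ at $(u,0)$, there is $\gamma\in\,]0,1[$ such that
\begin{equation}\label{low}
 e(x,y)\ge\frac c2\|x-y\|\quad\text{whenever }\|x-u\|+\|y\|\le2\gamma .
\end{equation}
For $k\ge2$, put $\theta_k:=1-1/k$ and $\eps_k:=\min\{\gamma,c/(2k)\}$. The function $\theta_kf$ is $\theta_ke$-quasiconvex, and $(\theta_kf)^\infty_q(u)\le\theta_ke(u,0)$. By Lemma \ref{cone}, Theorem \ref{ext} applies to the pair $(\theta_kf,\theta_ke)$ with $Z=Z_\gamma$, $r=k$ and $\eps=\eps_k$. It gives a lsc function $g_k:\R^n\to\R$ such that
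$$g_k=\min\{\theta_kf,k\}\ \text{ on }B_k,\qquad\inf g_k=-\infty,$$
and whose error is $\theta_ke+\eps_kd^1$ on $N$ and $\theta_ke$ elsewhere.

If $\|x-P\|+\|y\|\le\eps_k\|P\|$ with $P\in Z_\gamma$, then \eqref{low} applies to the pair $(x/\|P\|,y/\|P\|)$. By homogeneity and symmetry, $\eps_k\|x-y\|\le e(x,y)/k$ on $N$. Therefore $g_k\in\mathcal F_e$.

Finally, $g_k\to f$ pointwise. If $y_k\to y$, then $g_k(y_k)=\min\{\theta_kf(y_k),k\}$ for large $k$, so $\liminf_kg_k(y_k)\ge f(y)$. Thus $\{g_k\}$ epi-converges to $f$, while no $g_k$ has a minimizer. This contradicts $(c)$.

For the last statement, any sequence of minimizers $x_k$ of $g_k$ is bounded by $(b)$. If $x_{k_j}\to\overline x$, then $\alpha\le f(\overline x)\le\liminf_j(\min g_{k_j})$. Both claims now follow from \eqref{limsup}.
\end{proof}

Errors which are only usc are covered by the following consequence.

\begin{corollary}\label{cor:usc}
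Let $e$ be usc and homogeneous, and let $f$ be proper, lsc and $e$-quasiconvex on $\R^n$. Then \eqref{AL} holds if and only if there exists a continuous and homogeneous error $e'\ge e$ such that assertion $(c)$ of Theorem \ref{th:epi} holds in the class $\mathcal F_{e'}$.
\end{corollary}

\begin{proof}
If such an $e'$ exists, Theorem \ref{th:epi} gives $f^\infty_q(u)>e'(u,0)\ge e(u,0)$ for all $u\ne0$. Conversely, assume \eqref{AL}. For integers $j>C$, with $C$ as in \eqref{lin}, consider the upper Pasch--Hausdorff envelopes (see \cite{RW})
$$e_j(x,y):=\sup_{x',y'}\big\{e(x',y')-j\|x-x'\|-j\|y-y'\|\big\}.$$
They are finite, Lipschitz, symmetric and homogeneous. By \eqref{lin}, almost maximizing pairs $(x',y')$ tend to $(x,y)$ as $j\to+\infty$. Since $e$ is usc, it follows that $e_j$ decreases to $e$. Hence the open sets $\{u:f^\infty_q(u)>e_j(u,0)\}$ increase with $j$ and cover the unit sphere. By compactness, one of them contains the sphere, and Theorem \ref{th:epi} applies with $e'=e_j$.
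\end{proof}

\begin{remark}
For a discontinuous error, one cannot simply take $e'=e$. On $\R$, let $e(x,y)=|x-y|$ if $xy=0$, and $e(x,y)=0$ otherwise. This error is usc and homogeneous, and $f(x)=|x|/2$ violates \eqref{AL}. Nevertheless, $(b)$ and $(c)$ hold in $\mathcal F_e$. Indeed, take $y=u$ in the proof of $(a)\Rightarrow(b)$. The error term vanishes for large $k$, and we reach the contradiction $f(u+su)\le f(u)$.
\end{remark}

\section{Conclusions}

A positive asymptotic margin guarantees minimizers of $e$-quasiconvex functions in reflexive Banach spaces, with no assumption on the error. For regular errors, it is the exact threshold below which existence can be deduced from a bounded piece of the epigraph. For continuous homogeneous errors on $\R^n$, the condition of Alizadeh and Lara characterizes nonemptiness and compactness of the solution set in its stable form.

Two points remain undecided: the borderline case $\eps=\mu_p(f,e)$ in Theorem \ref{main}, and how far (R1) and (R2) can be relaxed in its part $(b)$.

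\end{document}
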